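# Lipschitz Continuity and Symmetry Suffice for Few-Shot Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2024) proved that fine-tuning a pre-trained diffusion model avoids the curse of dimensionality in the number of target samples. When the source and target data are linear images of one $d$-dimensional latent distribution, the score error is $\widetilde O(n_s^{-2/(d+5)}+n_{ta}^{-1/2})$, where $n_s$ and $n_{ta}$ are the sample sizes. Their proof rests on an estimation theory for ReLU networks and on a subspace recovery analysis. We give a short proof that needs neither. For pre-training, the square root of the score error is a Lipschitz function of the data distribution in Wasserstein distance, so no covering of the network class is required. For fine-tuning, the loss depends on the encoder only through a $d\times d$ matrix, so a rotation transfers the source error to the target exactly. The argument recovers the original theorem with its stated prefactors. It also gives the stronger bound $\widetilde O(n_s^{-2/(d+4)}+n_{ta}^{-1/2})$, with no dependence on the ambient dimension.

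## 1 Introduction

A few-shot diffusion model is trained in two phases. A score network is first fitted to a large source dataset. Most of it is then frozen, and the remaining parameters are fitted to a small target dataset. Yang et al. (2024) analyze this procedure when the two datasets share a latent distribution and only a linear encoder and decoder are fine-tuned. Their main result, Theorem 4.3, shows that the target sample size enters the error as $n_{ta}^{-1/2}$, whatever the latent dimension.

Their proof has three layers. The first is the source estimation theorem of Chen et al. (2023), which covers a class of sparse ReLU networks and truncates the loss. The second, from the same paper, uses subspace recovery to convert the source error into an error for the latent network. The third is another truncation and covering argument for the target loss, with a multiplicative slack balanced against the network accuracy. This suggests the following question:

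*Can the few-shot bound be proved without measuring the complexity of the network class and without recovering the subspace?*

We show that it can. The networks in question are Lipschitz by definition, and the forward noise is rotation invariant. These two facts, together with Bernstein's inequality, give the whole statistical analysis.

- For pre-training, a deterministic inequality bounds the source error by the approximation error and the Wasserstein distance from the sample to its distribution (Lemma B.1).
- For fine-tuning, a rotated copy of the pre-trained model has exactly the source error on the target domain. Competing with it is a problem with $d^2$ parameters (Lemma B.2).
- These lemmas and an elementary bound on empirical measures (Lemma C.1) give Theorem 4.4, which holds for every Lipschitz class and implies the theorem of Yang et al.

All three lemmas are proved in full. We use no lemma of Yang et al. and no earlier result on score estimation.

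## 2 Related Work

**The theory of few-shot diffusion models.** The setting and the theorem are due to Yang et al. (2024), who build on Chen et al. (2023). We know of no other proof of this theorem. Later work treats different questions: transfer for conditional models (Cheng et al., 2025), reuse of a frozen encoder (Yu & Yu, 2026), and optimization in the few-shot phase (Yang et al., 2026). Wang (2026) observes, for a latent model fitted on an estimated subspace, that Gaussian invariance leaves only the overlap matrix of the two subspaces. Our fine-tuning step uses the same invariance.

**The transport approach to generalization.** Bounding the generalization gap of Lipschitz predictors by a transport cost is an established idea; see, for example, Chuang et al. (2021). For diffusion models, Dupuis et al. (2025) decompose the error through the empirical score and control one term by a smoothed Wasserstein distance. Bonis et al. (2026) show by chaining that derivative constraints prevent overfitting.

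Inequality (7) below is known. It follows from the relative de Bruijn identity (Lyu, 2009; Verdú, 2010), and a version of it appears in Luo et al. (2026, Proposition 3.1), who study distribution shift for an explicit estimator. We treat the sample itself as the shifted distribution and thereby control the empirical risk minimizer. The rate in Lemma C.1 goes back to Horowitz & Karandikar (1994), and the proof is a standard partition argument in the manner of Dudley (1969). Fournier & Guillin (2015) give sharper rates.

## 3 The Setting of Few-shot Diffusion Models

### 3.1 The Forward Process and the Denoiser

Fix $0<\delta<T$, and put $m_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. For $X\sim\mu$ on $\mathbb R^D$ and an independent $\xi\sim\mathcal N(0,I_D)$, let $\mu_t$ be the density of $X_t=m_tX+\sigma_t\xi$. Tweedie's formula (Efron, 2011) expresses the optimal denoiser as

$$g_\mu(x,t):=\mathbb E[m_tX\mid X_t=x]=x+\sigma_t^2\nabla\log\mu_t(x).$$

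We likewise represent a score model $\mathbf s$ by its denoiser $g=x+\sigma_t^2\mathbf s$. On $[\delta,T]$ define

$$\omega(\mathrm dt)=\frac{\mathrm dt}{(T-\delta)\sigma_t^4},\qquad \|g\|_\mu^2=\int\mathbb E|g(X_t,t)|^2\,\omega(\mathrm dt).$$

The score error is then a squared distance:

$$\mathcal E_\mu(g):=\|g-g_\mu\|_\mu^2=\frac1{T-\delta}\int_\delta^T\|\mathbf s(\cdot,t)-\nabla\log\mu_t\|_{L^2(\mu_t)}^2\,\mathrm dt .$$

Since $m_t^2/\sigma_t^4$ is the derivative of $-1/(e^t-1)$,

$$w_0:=\int m_t^2\,\omega(\mathrm dt)\le w:=\frac1{\delta(T-\delta)}.\tag{1}$$

### 3.2 The Two Training Objectives

In this notation the denoising score matching loss is

$$\ell(x;g)=\int\mathbb E\,|g(m_tx+\sigma_t\xi,t)-m_tx|^2\,\omega(\mathrm dt),\qquad \mathcal L_\mu(g)=\int\ell(x;g)\,\mu(\mathrm dx).$$

Conditional expectation is an orthogonal projection, which gives the identity of Vincent (2011):

$$\mathcal L_\mu(g)=\mathcal E_\mu(g)+\mathcal L_\mu(g_\mu).\tag{2}$$

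It holds for every $\mu$ with a finite second moment, including empirical measures.

**Assumption 3.1.** The source and target distributions $q^s$ and $q^{ta}$ are the laws of $A_sZ$ and $A_{ta}Z$. Here $Z\sim q_z$ takes values in $\mathbb R^d$, and $A_s,A_{ta}$ belong to $\mathcal V=\{V\in\mathbb R^{D\times d}:V^\top V=I_d\}$.

Let $\mathcal F$ be a class of continuous maps $f:\mathbb R^d\times[\delta,T]\to\mathbb R^d$. The models are

$$g_{V,f}(x,t)=Vf(V^\top x,t),\qquad V\in\mathcal V,\ f\in\mathcal F .$$

We observe two independent i.i.d. samples from $q^s$ and $q^{ta}$, of sizes $n_s$ and $n_{ta}$, with empirical measures $\widehat q^{\,s}$ and $\widehat q^{\,ta}$. As in Yang et al. (2024), the two phases return exact minimizers:

$$(\widehat V_s,\widehat f)\in\arg\min_{V\in\mathcal V,\,f\in\mathcal F}\mathcal L_{\widehat q^{\,s}}(g_{V,f}),\qquad \widehat V_{ta}\in\arg\min_{V\in\mathcal V}\mathcal L_{\widehat q^{\,ta}}(g_{V,\widehat f}).$$

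**Notations.** We write $\mathcal E_s,\mathcal E_{ta}$ for $\mathcal E_{q^s},\mathcal E_{q^{ta}}$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|_{\rm op}$, and $W_2$ is the quadratic Wasserstein distance. Lipschitz constants refer to the space variable and are uniform in $t$. The law of $Z$ is $P$, the empirical measure of $n$ independent copies is $P_n$, and $P\phi=\int\phi\,\mathrm dP$. The letter $C$ denotes absolute constants. The letter $C'$ denotes constants depending only on the tail constants $B,C_1,C_2$ below.

## 4 The Few-shot Bound Holds for Every Lipschitz Class

We first recall the remaining assumptions of Yang et al. (2024) and state their theorem. We then state the more general result from which it follows.

**Assumption 4.1.** The density $q_z$ is positive and $C^2$, with $\mathbb E[ZZ^\top]\succeq c_0I_d$ and $\mathbb E|Z|^2\le C_Z$. For some $B,C_1,C_2>0$, it satisfies $q_z(z)\le(2\pi)^{-d/2}C_1e^{-C_2|z|^2/2}$ whenever $|z|\ge B$.

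**Assumption 4.2.** Let $q_t^{\rm LD}$ be the density of $m_tZ+\sigma_t\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of $Z$. Then $\nabla\log q_t^{\rm LD}$ is $\beta$-Lipschitz for every $t\in[0,T]$.

Let $\mathcal F_\epsilon$ be the ReLU class with accuracy parameter $\epsilon$, recalled in Appendix A. To make the hidden logarithms and constants explicit, we state the theorem for the usual ranges $\delta\le1$, $T\ge2\delta$, $n_s\ge3$ and $\delta_1\le1/2$.

**Theorem 4.3** (Yang et al., 2024, Theorem 4.3). *Suppose Assumptions 3.1, 4.1 and 4.2 hold. Set*

$$\alpha=\frac{d\log\log n_s}{\log n_s},\qquad F=\frac{(d+C_Z)d^2\beta^2}{\delta^2c_0}.$$

*Let $n_{ta}^{\frac{d+5}{4(1-\alpha)}}\ge n_s$, and let $\mathcal F=\mathcal F_\epsilon$ with $0<\epsilon\le n_{ta}^{-1/4}$. Then, with probability at least $1-\delta_1$,*

$$\mathcal E_{ta}(g_{\widehat V_{ta},\widehat f})\le C'\left(\frac{(1+\beta)^2Dd^3\sqrt{\log(en_{ta})}}{\delta(T-\delta)\sqrt{n_{ta}}}+F\,n_s^{-\frac{2-2\alpha}{d+5}}\log(en_s)\right)\log\frac1{\delta_1}.$$

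The original statement takes $\epsilon=n_{ta}^{-1/2}$, and the original proof takes $\epsilon=n_{ta}^{-1/4}$. Both choices are covered.

**Theorem 4.4.** *Suppose Assumptions 3.1 and 4.2 hold, and $\mathbb Ee^{|Z|^2/R^2}\le2$. Let every $f\in\mathcal F$ be $\gamma$-Lipschitz, where $\gamma\ge1+\beta$, and put $\mathcal E_{\rm app}=\inf_{V\in\mathcal V,f\in\mathcal F}\mathcal E_s(g_{V,f})$. For all $0<\delta<T$, $n_s,n_{ta}\ge1$ and $u\ge1$, with probability at least $1-2e^{-u}$,*

$$\mathcal E_{ta}(g_{\widehat V_{ta},\widehat f})\le4\mathcal E_{\rm app}+\frac{C\gamma^2R^2u}{\delta(T-\delta)}\left(n_s^{-\frac2{d+4}}\log(en_s)+d\sqrt{\frac{\log(en_{ta})}{n_{ta}}}\right).$$

*Remark 4.5 (What is used about the networks).* Theorem 4.4 uses no fact about neural networks. To specialize it to $\mathcal F_\epsilon$, we need the meaning of the accuracy parameter: the class is sized so that it contains an $\epsilon$-accurate model (Fact A.1). This is a deterministic existence statement, and it involves no samples, training or transfer.

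### 4.1 Discussion on the Proof

**The comparison with the original argument.** Table 1 shows what replaces each step.

Table 1: The steps of the two proofs.

| Step | Yang et al. (2024), with the results they import | This paper |
|---|---|---|
| Source error | Covering numbers of ReLU networks and a truncated loss | Triangle inequality in $\lVert\cdot\rVert_\mu$ and a bound on $W_2$ |
| Transfer | Subspace recovery and a latent score estimate | One rotation, with equality |
| Target error | Truncation of data and noise, a net of $D\times d$ matrices, a tuned slack | A net of $d\times d$ matrices |

**The two difficulties that do not arise.** The estimation theorem of Chen et al. (2023) is stated for one value of $\epsilon$, tuned to $n_s$. Theorem 4.3 permits smaller values, and hence arbitrarily large networks. Our source bound is uniform in the network size, so it covers these cases directly.

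Next, the model $g_{V,f}$ is unchanged when $(V,f)$ is replaced by $(VU,\,U^\top f(U\,\cdot,\cdot))$ for an orthogonal $U$. A comparison of $\widehat f$ with the true latent denoiser must therefore account for an unknown rotation. We never make this comparison. For the same reason, $c_0$ does not appear in Theorem 4.4.

**Proof sketch.** By (2), pre-training minimizes $\mathcal E_{\widehat q^{\,s}}$. For every Lipschitz model, $\mathcal E_{\widehat q^{\,s}}^{1/2}$ and $\mathcal E_s^{1/2}$ differ by at most $3\gamma\sqrt w\,W_2(\widehat q^{\,s},q^s)$. The source error is therefore at most $2\mathcal E_{\rm app}$ plus a multiple of $W_2^2$, which is $\widetilde O(n_s^{-2/(d+4)})$.

Now take an orthogonal $Q$ with $QA_s=A_{ta}$. The model $(Q\widehat V_s,\widehat f)$ is available during fine-tuning, and its target error equals the source error. The loss depends on $V$ only through $V^\top A_{ta}$. A union bound over a net of these matrices shows that $\widehat V_{ta}$ competes with $Q\widehat V_s$ at the rate $\widetilde O(n_{ta}^{-1/2})$. Appendices B and C give the complete proof.

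## 5 Conclusion

The few-shot bound of Yang et al. (2024) follows from the Lipschitz constraint on the latent network and the rotation invariance of the noise. The resulting proof is short and applies to networks of any size. It also improves the source exponent and removes the dependence on $D$ and $c_0$.

**Future work and limitation.** Like the original theorem, ours concerns exact minimizers and an exactly shared latent distribution. We do not claim that the rates are optimal. We also do not revisit the separate optimization results of Yang et al. for Gaussian latent variables. Since the source analysis is a stability estimate in $W_2$, a natural next step is to allow the two latent distributions to differ.

# Appendix

## A The Network Class

Yang et al. (2024) adopt the following class from Chen et al. (2023). Put $l=\log\frac d{\delta\epsilon}$. Let $\tau$ be the supremum of $|\partial_t(\sigma_t^2\nabla\log q_t^{\rm LD}(z))|$ over $t\in[\delta,T]$ and $\|z\|_\infty\le\sqrt{dl}$. The class $\mathcal F_\epsilon$ consists of the ReLU networks with

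- depth $L=O(\log\frac1\epsilon+d)$, width $M_0=O\big((1+\beta)^dT\tau d^{d/2+1}\epsilon^{-(d+1)}l^{d/2}\big)$, and $O(LM_0)$ nonzero parameters;
- parameters of magnitude $O\big(\max\{(1+\beta)\sqrt{dl},\,T\tau\}\big)$ and outputs of norm $O(d^2l)$;
- Lipschitz constant at most $\gamma=10d(1+\beta)$ in space and at most $10\tau$ in time.

The implied constants are chosen so that the following holds.

**Fact A.1** (Chen et al., 2023, Theorem 1). *Under Assumptions 3.1, 4.1 and 4.2, some model $g_{V,f}$ with $V\in\mathcal V$ and $f\in\mathcal F_\epsilon$ has a score $\mathbf s$ satisfying*

$$\|\mathbf s(\cdot,t)-\nabla\log q_t^s\|_{L^2(q_t^s)}\le(\sqrt d+1)\,\epsilon/\sigma_t^2\qquad\text{for all }t\in[\delta,T].$$

We use only this fact and the value of $\gamma$, and only in the proof of Theorem 4.3.

## B The Proof of the Few-shot Bound

Sections B.1 and B.2 work under the hypotheses of Theorem 4.4. Let $\mu$ be the law of $AZ$, with $A\in\mathcal V$. The component of $X_t$ orthogonal to the range of $A$ is independent of $(Z,A^\top X_t)$. Hence

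$$g_\mu=g_{A,h},\qquad h(y,t)=y+\sigma_t^2\nabla\log q_t^{\rm LD}(y).\tag{3}$$

In particular $g_\mu$ is $\gamma$-Lipschitz, as is every model $g_{V,f}$.

We use two textbook tools.

**Nets.** For $0<\eta\le3$, the unit ball of any norm on $\mathbb R^k$ contains an $\eta$-net of at most $(3/\eta)^k$ points. This is the volume bound for $\eta\le1$, and one point suffices for $\eta>1$.

**Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1, after centering). Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb Ee^{|Y_1|/3}\le2$. For every $v>0$, their average is within $C(\sqrt{v/n}+v/n)$ of $\mathbb EY_1$ with probability at least $1-2e^{-v}$.

Put $G(z)=1+|z|^2/R^2$. Jensen's inequality gives $\mathbb E|Z|^2\le R^2$ and $\mathbb Ee^{G(Z)/3}\le(2e)^{1/3}\le2$. Let $1\le H\le n$ and $u\ge1$, and consider at most $e^H$ functions $\phi$ with $|\phi|\le G$. A union bound with $v=H+u+\log2\le3Hu$ shows that

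$$\max_\phi|(P_n-P)\phi|\le Cu\sqrt{H/n}\qquad\text{with probability at least }1-e^{-u}.\tag{4}$$

### B.1 The Score Error Is Stable under Transport

**Lemma B.1.** *Let $\mu=q^s$, and let $\nu$ be a finitely supported probability measure on $\mathbb R^D$. Every model $g=g_{V,f}$ satisfies*

$$\left|\mathcal E_\mu(g)^{1/2}-\mathcal E_\nu(g)^{1/2}\right|\le3\gamma\sqrt w\,W_2(\mu,\nu).\tag{5}$$

**Proof.** We pass from $\|g-g_\mu\|_\mu$ to $\|g-g_\nu\|_\nu$ by changing first the norm and then the denoiser. Let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$, and write $W=W_2(\mu,\nu)$.

Add the same noise to $X$ and $X'$, so that $X_t-X_t'=m_t(X-X')$. Since $g-g_\mu$ is $2\gamma$-Lipschitz, Minkowski's inequality and (1) give

$$\big|\,\|g-g_\mu\|_\mu-\|g-g_\mu\|_\nu\big|\le2\gamma\sqrt w\,W.\tag{6}$$

Next let $\lambda_t=\log(\nu_t/\mu_t)$, so that $g_\nu-g_\mu=\sigma_t^2\nabla\lambda_t$. Both densities solve the Fokker–Planck equation $\partial_tp=\frac12\nabla\cdot\big(p\,(x+\nabla\log p)\big)$. Integration by parts gives the relative de Bruijn identity:

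$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\nu_t\|\mu_t)&=\int\lambda_t\,\partial_t\nu_t-\int e^{\lambda_t}\,\partial_t\mu_t\\&=-\frac12\int\nu_t\,\nabla\lambda_t\cdot\big[(x+\nabla\log\nu_t)-(x+\nabla\log\mu_t)\big]=-\frac12\int\nu_t\,|\nabla\lambda_t|^2 .\end{aligned}$$

These operations are justified because $\nu_t$ is a finite Gaussian mixture and both scores are Lipschitz uniformly on $[\delta,T]$. Every integrand is therefore bounded by $\nu_t$ times a fixed polynomial.

Integrate over $[\delta,T]$, and apply joint convexity of $\mathrm{KL}$ to the Gaussians $\mathcal N(m_\delta X',\sigma_\delta^2I_D)$ and $\mathcal N(m_\delta X,\sigma_\delta^2I_D)$. Since $m_\delta^2/\sigma_\delta^2=1/(e^\delta-1)\le1/\delta$, we obtain

$$\|g_\nu-g_\mu\|_\nu^2\le\frac{2\,\mathrm{KL}(\nu_\delta\|\mu_\delta)}{T-\delta}\le\frac{m_\delta^2\,\mathbb E|X-X'|^2}{(T-\delta)\,\sigma_\delta^2}\le wW^2.\tag{7}$$

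Now (5) follows from (6), (7), the triangle inequality for $\|\cdot\|_\nu$, and $2\gamma+1\le3\gamma$. ∎

### B.2 The Fine-tuning Phase Inherits the Source Error

**Lemma B.2.** *Fix $V_s\in\mathcal V$ and $f\in\mathcal F$. Put $E_0=\mathcal E_s(g_{V_s,f})$ and $\Lambda=\gamma R\sqrt w$. Let $\widehat V$ minimize the empirical loss of $g_{V,f}$ over $V\in\mathcal V$ on $n$ target samples. For $u\ge1$, with probability at least $1-e^{-u}$,*

$$\mathcal E_{ta}(g_{\widehat V,f})\le2E_0+C\Lambda^2u\,d\sqrt{\log(en)/n}.$$

**Proof.** *Symmetry.* For $y\in\mathbb R^d$ and $\zeta\sim\mathcal N(0,I_d)$, define

$$\psi(y)=\left(\int\mathbb E\,|f(m_ty+\sigma_t\zeta,t)-m_ty|^2\,\omega(\mathrm dt)\right)^{1/2},\qquad\Phi(y)=\psi(y)^2-w_0|y|^2 .$$

Let $A,V\in\mathcal V$ and $M=V^\top A$, so that $\|M\|_{\rm op}\le1$. Split the residual in $\ell$ along the range of $V$ and its orthogonal complement. Since $V^\top\xi\sim\mathcal N(0,I_d)$,

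$$\ell(Az;g_{V,f})=\psi(Mz)^2+w_0\big(|z|^2-|Mz|^2\big)=\Phi(Mz)+w_0|z|^2.\tag{8}$$

Thus the loss depends on $(V,A)$ only through $V^\top A$. The same computation applies with $h$ in place of $f$ and $V=A$. By (3), the optimal loss $\mathcal L^*=\mathcal L_\mu(g_\mu)$ is therefore the same for $\mu=q^s$ and $\mu=q^{ta}$.

Choose an orthogonal $D\times D$ matrix $Q$ with $QA_s=A_{ta}$, and put $V_0=QV_s$. Then $V_0^\top A_{ta}=V_s^\top A_s=:M_*$, so (2) and (8) give $\mathcal E_{ta}(g_{V_0,f})=E_0$. With $\widehat M=\widehat V^\top A_{ta}$ and $\Delta(z)=\Phi(\widehat Mz)-\Phi(M_*z)$, it follows that

$$\mathcal E_{ta}(g_{\widehat V,f})-E_0=P\Delta,\qquad P_n\Delta\le0.\tag{9}$$

The inequality holds because $\widehat V$ is an empirical minimizer. It remains to bound $P\Delta$.

*Continuity in $M$.* By Minkowski's inequality and (1), $\psi$ is Lipschitz with constant $(\gamma+1)\sqrt w\le2\Lambda/R$. Comparison with the zero denoiser gives $\mathcal L^*\le wR^2\le\Lambda^2$. Hence (8) yields $\mathbb E\psi(M_*Z)^2\le E_0+\Lambda^2$, and so

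$$\psi(0)\le\big(\mathbb E\psi(M_*Z)^2\big)^{1/2}+2\Lambda\le\sqrt{E_0}+3\Lambda .$$

For $M,M'$ in the unit ball of the operator norm, factoring the differences of squares in $\Phi$ now gives

$$\begin{aligned}|\Phi(Mz)-\Phi(M'z)|&\le\|M-M'\|_{\rm op}\left(4\Lambda\psi(0)\frac{|z|}R+10\Lambda^2\frac{|z|^2}{R^2}\right)\\&\le K\,\|M-M'\|_{\rm op}\,G(z),\qquad K:=2\Lambda\sqrt{E_0}+16\Lambda^2.\end{aligned}\tag{10}$$

*Union bound.* Put $H=2d^2\log(en)$ and $\rho=u\sqrt{H/n}$. If $\rho>1$, then (10) directly gives $P\Delta\le2K\,PG\le4K$.

If $\rho\le1$, then $H\le n$. Take a $1/n$-net of the unit ball with at most $(3n)^{d^2}\le e^H-1$ matrices. Apply (4) to $G$ and to the functions $(\Phi(Mz)-\Phi(0))/K$ with $M$ in the net. These functions are bounded in absolute value by $G$, by (10) with $M'=0$. With probability at least $1-e^{-u}$ we obtain $P_nG\le C$ and, using (10) again,

$$\sup_{\|M\|_{\rm op}\le1}\big|(P_n-P)\Phi(M\,\cdot)\big|\le CK\rho+\frac Kn(P_nG+PG)\le CK\rho .$$

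On this event, (9) gives $P\Delta\le(P-P_n)\Delta\le CK\rho$.

In both cases $P\Delta\le CK\min\{\rho,1\}$. By the definition of $K$ and the inequality $2ab\le a^2+b^2$, this is at most $E_0+C\Lambda^2\rho$. Together with (9), this proves the lemma. ∎

### B.3 The Proof of the Two Theorems

**Proof of Theorem 4.4.** By (2), the pre-trained model minimizes $\mathcal E_{\widehat q^{\,s}}$. Apply Lemma B.1 with $\nu=\widehat q^{\,s}$, once to this model and once to an arbitrary competitor. This gives

$$\mathcal E_s(g_{\widehat V_s,\widehat f})^{1/2}\le\mathcal E_{\rm app}^{1/2}+6\gamma\sqrt w\,W_2(\widehat q^{\,s},q^s).$$

Since $A_s$ is an isometry, $W_2(\widehat q^{\,s},q^s)\le W_2(P_{n_s},P)$. By Lemma C.1, with probability at least $1-e^{-u}$,

$$\mathcal E_s(g_{\widehat V_s,\widehat f})\le2\mathcal E_{\rm app}+C\gamma^2R^2w\,u\,n_s^{-2/(d+4)}\log(en_s).$$

Condition on the source sample and apply Lemma B.2 to $(\widehat V_s,\widehat f)$. A union bound over the two events finishes the proof. ∎

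**Proof of Theorem 4.3.** We apply Theorem 4.4 with $\gamma=10d(1+\beta)$ and $u=\log(2/\delta_1)$, which lies in $[1,\,2\log(1/\delta_1)]$. Only the constants need to be compared.

Assumption 4.1 gives

$$\mathbb Ee^{C_2|Z|^2/4}\le e^{C_2B^2/4}+C_1(2/C_2)^{d/2}\le2^{kd}$$

for some $k\ge1$ depending only on $B,C_1,C_2$. By Jensen's inequality we may take $R^2=4kd/C_2$. Thus $\gamma^2R^2\le C'(1+\beta)^2d^3$. Since $d\le D$, the target term has the required form.

For the source term, taking traces gives $C_Z\ge dc_0$, so $F\ge d^3\beta^2/\delta^2$. Integration by parts and Assumption 4.2 at $t=0$ give

$$d=-\mathbb E\big\langle Z-\mathbb EZ,\ \nabla\log q_z(Z)-\nabla\log q_z(\mathbb EZ)\big\rangle\le\beta R^2 .$$

Hence $\beta\ge C_2/(4k)$, and so $1+\beta\le C'\beta$. Using $T-\delta\ge\delta$, we conclude that

$$\frac{\gamma^2R^2}{\delta(T-\delta)}\le C'F,\qquad\frac d{\delta^2}\le C'F .$$

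Also $n_s^{-2/(d+4)}\le n_s^{-(2-2\alpha)/(d+5)}$, because $\alpha>0$. So the source term has the required form.

Finally, the condition on the sample sizes forces $\alpha<1$ and gives $\epsilon^2\le n_{ta}^{-1/2}\le n_s^{-(2-2\alpha)/(d+5)}$. Since $\sigma_t^2\ge\delta/2$ on $[\delta,T]$, Fact A.1 yields

$$\mathcal E_{\rm app}\le\frac{16\,d\,\epsilon^2}{\delta^2}\le C'F\,n_s^{-\frac{2-2\alpha}{d+5}} .$$

This bounds the last remaining term. ∎

## C An Auxiliary Lemma

The following bound on empirical measures is classical in substance. We include its proof because we need a constant that does not depend on $d$.

**Lemma C.1.** *Suppose $\mathbb Ee^{|Z|^2/R^2}\le2$. For $n\ge1$ and $u\ge1$, with probability at least $1-e^{-u}$,*

$$W_2^2(P_n,P)\le CR^2u\,n^{-2/(d+4)}\log(en).$$

**Proof.** Rescale so that $R=1$, and put $r=n^{-1/(d+4)}$ and $b=\sqrt{\log(en)}$. The ball of radius $b$ about the origin contains a $3rb$-net of $N\le r^{-d}$ points. Let $\pi$ send each point of $\mathbb R^d$ to its nearest net point, with ties broken in a fixed order. With $\phi(z)=(|z|-b)_+^2$, we have

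$$|z-\pi(z)|\le3rb+\sqrt{\phi(z)},\qquad P\phi\le\mathbb Ee^{|Z|^2-b^2}\le\frac1n\le r^2 .$$

Apply (4) with $H=r^{-d}\in[1,n]$ to $\phi$ and to the indicators of the $2^N-1$ nonempty unions of cells of $\pi$. Here $\sqrt{H/n}=r^2$. So, with probability at least $1-e^{-u}$,

$$P_n\phi\le Cur^2,\qquad\mathrm{TV}(\pi_\#P_n,\pi_\#P)\le Cur^2 .$$

A maximal coupling of $\pi_\#P_n$ and $\pi_\#P$ moves mass at most $Cur^2$, over a distance at most $2b$. The triangle inequality through these two measures therefore gives

$$W_2(P_n,P)\le\big(3rb+\sqrt{P_n\phi}\big)+2b\sqrt{Cur^2}+\big(3rb+\sqrt{P\phi}\big)\le Cbr\sqrt u .$$

Squaring proves the lemma. ∎
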